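# Reversible Binding in the Tripartite Synapse: A Short Derivation of the Green's Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—Channel models for diffusive molecular communication (DMC) start from the concentration produced by a point release. Lotter, Ahmadzadeh, and Schober computed this concentration for a linear model of the tripartite synapse, a cuboid with uptake at five faces and reversible binding at the sixth. They obtained a triple series by Laplace inversion and residue calculus. In this paper, we give a simpler proof that uses no Laplace transform, contour integral, or root asymptotics. Once the bound molecules are made part of the state, binding contributes a perfect square to a symmetric energy. One pointwise inequality then yields both the completeness of the modes and the point-source initial value, and the coefficients are reciprocals of squared norms. The proof covers all parameters and release points of the model, with the initial and binding conditions imposed on lateral Fourier coefficients as in the original derivation. For positive times, the series converges with all derivatives, provided that the release and observation points do not both lie on the postsynaptic membrane. We also show that the published formula lacks a term on an exceptional set of parameters, and we supply this term.

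## I. Introduction

A chemical synapse is a natural example of diffusive molecular communication (DMC). Neurotransmitters (NTs) cross a narrow cleft, bind to receptors, detach again, and are finally cleared by the transmitting neuron or by glial cells. In a linear model, the received signal and the uptake are both determined by the Green's function of the cleft.

Lotter, Ahmadzadeh, and Schober derived this function for a cuboid cleft in [1, Prop. 1], extending their one-dimensional result [2]. The difficulty is the backreaction condition [3] at the postsynaptic membrane. It has memory, so the solution is not a product of one-dimensional kernels.

The proof in [1] expands in the two lateral directions and solves the remaining problem in the Laplace domain. It then closes the inversion contour and evaluates the residues, with separate Laurent expansions at zero wavenumber. The closing arc and the convergence of the series are not estimated. Laplace inversion is also used for a cylindrical cleft in [4] and for a slab with a sticky wall in [5]. In [6], binding is treated as feedback acting on the modes of a reflecting cleft, and the signal is computed iteratively.

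The eigenvalue problem behind the formula has the eigenvalue in a boundary condition. Walter [7] and Fulton [8] showed that such problems become self-adjoint when one coordinate is added to $L^2$. Guliyev [9, Sec. 2] gives the weighted space and the norming constants for a class that contains the present problem. We take the idea of the extra coordinate from this literature, and its meaning as a density of bound molecules from [2], [3], [5]. Obtaining eigenfunctions from an energy form is a textbook method [10, Sec. 8.6]. We do not use any of the expansion theorems of [7]–[9].

In this work, we combine these ideas into a direct proof of the formula of [1]. It rests on three observations.

1. The binding kinetics enter the energy as the square of the net binding flux. Thus, the decay rates are real and non-negative, and real, zero, and imaginary wavenumbers are covered together.
2. The energy norm bounds point values, uniformly in the lateral mode. This gives completeness, summability, and the initial value without locating any root.
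3. The long coefficient of [1] is the reciprocal of a squared norm, which a first integral evaluates in a few lines.

We prove existence and uniqueness for all admissible parameters, in the sense of Definition 1 below. The series converges pointwise for positive times if the release and observation points do not both lie on the postsynaptic membrane, and an example shows that this restriction is needed. The statement in [1] requires one correction: for exceptional parameters, a mode that is linear across the cleft must be added.

Section II recalls the model, Section III states the result and compares it with [1], and Section IV concludes. The proof occupies Parts A and B of the Appendix.

## II. System Model

### A. Geometry and Assumptions

We use the model of [1]. The cleft is $\Omega=[0,l_x]\times[0,l_y]\times[0,l_z]$, all coefficients are constant, and receptors do not saturate. The NT concentration $C(x,y,z,t)$ satisfies

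$$\partial_tC=D\Delta C,\qquad D>0.\tag{1}$$

### B. Pre- and Postsynaptic Neurons

Reuptake with rate $\kappa_r\ge0$, binding with rate $\kappa_a>0$, and unbinding with rate $\kappa_d\ge0$ are described by

$$D\partial_xC=\kappa_rC\quad\text{at }x=0,\tag{2}$$

$$D\partial_xC=-\kappa_aC-\kappa_d\int_0^tD\partial_xC\,\mathrm d\tau\quad\text{at }x=l_x.\tag{3}$$

### C. Glial Uptake and Lateral Modes

For $\nu\in\{y,z\}$, the lateral faces obey

$$k_{1,\nu}\partial_\nu C=\kappa_{1,\nu}C\ \text{ at }\nu=0,\qquad k_{2,\nu}\partial_\nu C=-\kappa_{2,\nu}C\ \text{ at }\nu=l_\nu,\tag{4}$$

where $k_{i,\nu}\in\{0,D\}$, $\kappa_{i,\nu}\ge0$, and $k_{i,\nu}+\kappa_{i,\nu}>0$.

Like [1], we quote the classical eigenfunctions for these conditions [11]. Let $\beta_1<\beta_2<\cdots$ be the positive roots of

$$(k_{1,y}k_{2,y}\beta^2-\kappa_{1,y}\kappa_{2,y})\sin\beta l_y=\beta(\kappa_{1,y}k_{2,y}+\kappa_{2,y}k_{1,y})\cos\beta l_y.\tag{5}$$

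If $\kappa_{1,y}=\kappa_{2,y}=0$, the list starts instead with $\beta_1=0$, and $\phi_1=l_y^{-1/2}$. For $\beta_m>0$, put $S_i=\kappa_{i,y}^2+k_{i,y}^2\beta_m^2$ and

$$\phi_m(y)=\sqrt{\mathcal B_m}\,(\kappa_{1,y}\sin\beta_my+k_{1,y}\beta_m\cos\beta_my),\qquad \mathcal B_m=\frac{2}{l_yS_1+k_{1,y}\kappa_{1,y}+k_{2,y}\kappa_{2,y}S_1/S_2}.\tag{6}$$

The $\phi_m$ satisfy (4) and form an orthonormal basis of $L^2(0,l_y)$, and $\beta_m\ge(m-1)\pi/l_y$. By (6), each $\phi_m$ is a sinusoid of amplitude at most $\sqrt{2/l_y}$. We define $\gamma_p$ and $\psi_p(z)$ in the same way and set

$$\mu_{m,p}=D(\beta_m^2+\gamma_p^2).$$

The lower bounds on $\beta_m$ and $\gamma_p$ give $\sum_{m,p}(1+\mu_{m,p})^{-2}<\infty$.

### D. Particle Release

One particle is released at an arbitrary point $(x_0,y_0,z_0)$ of the closed box:

$$C(x,y,z,0)=\delta(x-x_0)\delta(y-y_0)\delta(z-z_0).\tag{7}$$

Conditions (3) and (7) involve the singular instant $t=0$. As in the Appendix of [1], we impose them on the lateral coefficients

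$$C_{m,p}(x,t)=\int_0^{l_y}\!\!\int_0^{l_z}C\,\phi_m\psi_p\,\mathrm dz\,\mathrm dy.$$

**Definition 1.** A *solution* is a function $C$, defined for $t>0$ and for the points of $\Omega$ with $x<l_x$, that has the following properties.

(i) It is twice continuously differentiable in space and once in time, and it satisfies (1), (2), and (4).

(ii) Every $C_{m,p}$ extends to $x=l_x$ with the same smoothness and satisfies (3). The integral in (3) is improper at $\tau=0$ and is absent if $\kappa_d=0$.

(iii) For all $m,p$ and every smooth $g$,

$$\lim_{t\downarrow0}\int_0^{l_x}C_{m,p}(x,t)g(x)\,\mathrm dx=g(x_0)\phi_m(y_0)\psi_p(z_0).\tag{8}$$

Part C of the Appendix shows that the solution also satisfies (7) as a distribution in the open box and, if $x_0<l_x$, satisfies (3) pointwise.

## III. Analytical Channel Model

### A. Molecule Concentration

Let $\mathrm j$ denote the imaginary unit, and define

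$$\rho=\frac{\kappa_rl_x}{D},\quad \sigma=\kappa_r+\kappa_a(1+\rho),\quad \mu^*=\frac{\kappa_r\kappa_d}{\sigma},\quad \mathcal A_0=\frac{\kappa_a\kappa_d}{\sigma^2+\kappa_a\kappa_dl_x(1+\rho+\rho^2/3)}.\tag{9}$$

**Proposition 1.** *For all parameters and release points of Section II, there is exactly one solution in the sense of Definition 1, namely*

$$C=\sum_{m,p\ge1}\phi_m(y)\phi_m(y_0)\,\psi_p(z)\psi_p(z_0)\,Z_{m,p}(x,t),\tag{10}$$

$$\begin{aligned}Z_{m,p}(x,t)={}&\mathbf 1_{\{\mu^*\}}(\mu_{m,p})\,\mathcal A_0\Big(1+\frac{\kappa_rx}{D}\Big)\Big(1+\frac{\kappa_rx_0}{D}\Big)e^{-\mu^*t}\\&+\sum_{n\ge1}\mathcal A_n^{m,p}\,C_{n,x}^{m,p}(x)\,C_{n,x}^{m,p}(x_0)\,e^{-\lambda_n^{m,p}t}.\end{aligned}\tag{11}$$

*Writing $\alpha=\alpha_n^{m,p}$ and $\lambda=\lambda_n^{m,p}=D\alpha^2+\mu_{m,p}$, we have*

$$C_{n,x}^{m,p}(x)=\kappa_r\sin\alpha x+D\alpha\cos\alpha x,\tag{12}$$

$$\frac{2}{\mathcal A_n^{m,p}}=l_xP+D\kappa_r+D\kappa_a\big[\lambda(\lambda-\kappa_d)+2D\kappa_d\alpha^2\big]R,\tag{13}$$

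*where*

$$P=\kappa_r^2+D^2\alpha^2,\qquad Q=\kappa_a^2\lambda^2+D^2\alpha^2(\lambda-\kappa_d)^2,\qquad R=P/Q.$$

*The $\alpha_n^{m,p}$ are the non-zero roots, with positive real or positive imaginary part, of*

$$\big[D^2\alpha^2(\lambda-\kappa_d)-\kappa_r\kappa_a\lambda\big]\sin\alpha l_x=D\alpha\big[(\kappa_r+\kappa_a)\lambda-\kappa_r\kappa_d\big]\cos\alpha l_x,\tag{14}$$

*where the common factor $\lambda$ is cancelled if $\kappa_d=0$. For each $(m,p)$, these roots are real, except for at most one that is purely imaginary. A root has $Q=0$ only if $\alpha=\mathrm j\kappa_r/D$, and then $R$ is defined as $e^{2\rho}(\kappa_r+\kappa_a)^2/(\kappa_a\kappa_d)^2$.*

*The triple series and all its termwise derivatives converge absolutely and uniformly on compact sets on which $t>0$ and $x+x_0<2l_x$. For each single series (11), the condition $t>0$ suffices.*

*Proof:* See Parts A and B of the Appendix. ∎

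### B. Comparison with the Published Formula

**Remark 1.** Multiplying (13) by $Q$ gives

$$\mathcal A_n^{m,p}=\frac{2Q}{l_xPQ+D\kappa_rQ+D\kappa_a[\lambda(\lambda-\kappa_d)+2D\kappa_d\alpha^2]P},$$

which is [1, Eq. (18)] once $P$ and $Q$ are expanded. Equations (5) and (14) are [1, Eqs. (23), (22)] with denominators cleared, and (6) agrees with [1, Eqs. (15), (19)]. The printed expressions become $0/0$ if $\beta_m=0$, $\gamma_p=0$, or $Q=0$; our statement gives their values in these cases.

For $\kappa_r=0$, we have $\mu^*=0$ and $\mathcal A_0=\kappa_d/(\kappa_a+l_x\kappa_d)$, so the first term of (11) yields the constant term of [1, Eq. (13)]. For $\kappa_d=0$, that term vanishes. Hence, Proposition 1 reproduces [1, Prop. 1], except when $\kappa_r\kappa_d>0$ and $\mu_{m,p}=\mu^*$ for some $(m,p)$.

**Remark 2.** In this exceptional case, the first term of (11) is missing from [1], where the residue at zero wavenumber is taken to vanish whenever $\kappa_r\ne0$. For an example, let all lateral faces be perfectly absorbing, release the particle in the interior, and choose

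$$\kappa_r>0,\qquad \kappa_d=\frac{\sigma}{\kappa_r}\,D\pi^2\big(l_y^{-2}+l_z^{-2}\big).$$

Then $\mu_{1,1}=\mu^*$ and the missing term is non-zero, so by uniqueness the printed series is not the solution. With the other parameters fixed, only countably many values of $\kappa_d$ are affected.

## IV. Conclusion

We have derived the Green's function of the cuboid synapse model from a symmetric energy for free and bound molecules. The argument replaces Laplace inversion by one inequality and one norm computation. It also settles uniqueness in the sense of Definition 1, determines where the series converges, and adds a mode needed for exceptional parameters. Linearity is essential, so receptor saturation [6] is not covered.

## Appendix

We write $l=l_x$ and $\mu=\mu_{m,p}$, and we fix units so that all quantities are pure numbers. Integrals without limits are over $[0,l]$.

We use one fact from operator theory [12, Ch. VI]: *a bounded, symmetric, non-negative operator of finite trace on a separable Hilbert space is compact, and therefore has an orthonormal basis of eigenvectors.*

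### A. The Eigenmodes

Fix $(m,p)$. A state is a pair $F=(f,b)$ in $V=H^1(0,l)\times\mathbb R$, where $f$ represents free molecules and $b$ bound ones. If $\kappa_d=0$, the second component is omitted. The net binding flux is

$$J(F)=\kappa_af(l)-\kappa_db.$$

For $F=(f,b)$ and $G=(g,c)$, define

$$\langle F,G\rangle=\int fg+\frac{\kappa_d}{\kappa_a}bc,\qquad E(F,G)=\int(Df'g'+\mu fg)+\kappa_rf(0)g(0)+\frac{J(F)J(G)}{\kappa_a}.$$

Both forms are symmetric and non-negative. If $f\in C^2[0,l]$, an integration by parts gives

$$E(F,G)=\int(\mu f-Df'')g+[\kappa_rf(0)-Df'(0)]\,g(0)+[Df'(l)+J(F)]\,g(l)-\frac{\kappa_d}{\kappa_a}J(F)\,c.\tag{15}$$

Give $V$ the inner product $(F,G)_V=E(F,G)+\langle F,G\rangle$, with norm $\|\cdot\|$. For every $x\in[0,l]$,

$$f(x)^2\le\frac1l\int f^2+\int2|ff'|\le K\|F\|^2,\qquad K=l^{-1}+D^{-1/2}.\tag{16}$$

In particular, this norm is equivalent to the usual one, so $V$ is a Hilbert space. The constant $K$ does not depend on $(m,p)$.

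**Lemma 1.** *There are $e_n=(X_n,B_n)\in V$, orthonormal for $\langle\cdot,\cdot\rangle$, and numbers $\lambda_n\ge0$ such that, for every $G\in V$,*

$$E(e_n,G)=\lambda_n\langle e_n,G\rangle,\qquad G=\sum_n\langle G,e_n\rangle e_n.\tag{17}$$

*The sum is an orthogonal expansion in $V$. Moreover,*

$$X_n(x)^2\le K(1+\lambda_n),\qquad\sum_n\frac1{1+\lambda_n}\le Kl+1.\tag{18}$$

*Proof:* Let $F_n=(f_n,b_n)$ be an orthonormal basis of $V$. The functionals $F\mapsto f(x)$ and $F\mapsto\sqrt{\kappa_d/\kappa_a}\,b$ have squared norms at most $K$ and $1$. Bessel's inequality thus gives $\sum_nf_n(x)^2\le K$ and $\sum_n(\kappa_d/\kappa_a)b_n^2\le1$. Integrating the first bound and adding the second, we get

$$\sum_n\langle F_n,F_n\rangle\le Kl+1.$$

Hence, the operator $T$ defined by $(TF,G)_V=\langle F,G\rangle$ has finite trace, and we may choose the $F_n$ to be its eigenvectors. The eigenvalues $\langle F_n,F_n\rangle$ lie in $(0,1]$. Write them as $(1+\lambda_n)^{-1}$ and put $e_n=\sqrt{1+\lambda_n}\,F_n$. Then $(e_n,G)_V=(1+\lambda_n)\langle e_n,G\rangle$, which gives orthonormality and (17). The first bound in (18) is (16), and the second is the trace bound. ∎

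Here, $n$ also counts the mode with $\alpha=0$ when it is present.

**Lemma 2.** *Term by term, the series (11) is*

$$Z_{m,p}(x,t)=\sum_nX_n(x)X_n(x_0)e^{-\lambda_nt}.\tag{19}$$

*Proof:* *The roots.* Let $e=(X,B)\neq0$ satisfy $E(e,G)=\lambda\langle e,G\rangle$ for all $G$, and write $\lambda=D\alpha^2+\mu$. Test functions supported in $(0,l)$ show that $X''=-\alpha^2X$, so $X$ is smooth. By (15), the rest of the eigenvalue relation is equivalent to

$$DX'(0)=\kappa_rX(0),\qquad DX'(l)=-J(e),\qquad J(e)=-\lambda B.$$

If $\kappa_d=0$, the last condition is absent. In that case $E$ is positive definite, so $\lambda>0$, and we let the condition define $B$. In both cases, the conditions at $x=l$ become

$$DX'(l)=\lambda B,\qquad\kappa_aX(l)=(\kappa_d-\lambda)B,\qquad\text{whence}\quad\kappa_dB=\kappa_aX(l)+DX'(l).\tag{20}$$

The condition at $x=0$ makes $X$ a multiple of (12) if $\alpha\neq0$, and of $1+\kappa_rx/D$ if $\alpha=0$. Since $X$ determines $B$, every eigenvalue is simple. Eliminating $B$ from (20) gives the equivalent condition

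$$D(\lambda-\kappa_d)X'(l)+\kappa_a\lambda X(l)=0,$$

with $\lambda$ cancelled if $\kappa_d=0$. For $\alpha\ne0$, this is (14). For $\alpha=0$, it holds exactly when $\kappa_d>0$ and $\mu=\mu^*$, that is, when the first term of (11) is non-zero.

Conversely, each such root, even a complex one, gives a non-zero solution $e$ of the eigenvalue relation, with the forms extended bilinearly. Taking $G=\bar e$ shows that $\lambda\ge0$. Thus, $\alpha$ is real or purely imaginary, and $e$ is a multiple of a real eigenvector. By (17), $e$ is not orthogonal to all $e_n$, so $\lambda$ is one of the $\lambda_n$.

*The coefficients.* For any non-zero complex multiple $(X,B)$ of $e_n$,

$$X_n(x)X_n(x_0)=\frac{X(x)X(x_0)}N,\qquad N=\int X^2+\frac{\kappa_d}{\kappa_a}B^2.$$

For $X=1+\kappa_rx/D$, (20) gives $B=\sigma/\kappa_d$, and hence $N=1/\mathcal A_0$.

For $X$ as in (12), we have the first integral $X'^2+\alpha^2X^2=\alpha^2P$. Equivalently, $2X^2=P-(XX')'/\alpha^2$, so

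$$2\int X^2=lP+D\kappa_r-\frac{X(l)X'(l)}{\alpha^2}.$$

Put $R=B^2/(D\kappa_a\alpha)^2$ and insert the boundary values (20). This yields

$$2N=lP+D\kappa_r+D\kappa_a\big[\lambda(\lambda-\kappa_d)+2D\kappa_d\alpha^2\big]R,$$

while the first integral at $x=l$ reads $QR=P$. For $Q\ne0$, this is (13).

If $Q=0$, then $P=0$, so $\alpha=\mathrm j\kappa_r/D$ and $X=\mathrm j\kappa_re^{\kappa_rx/D}$. Now (20) gives $\kappa_dB=\mathrm j\kappa_r(\kappa_r+\kappa_a)e^\rho$, and $R$ has the stated value. ∎

### B. Time Domain Solution

*1) Uniqueness.* Let $C$ be a solution and $u=C_{m,p}$. Integration by parts in $y$ and $z$, using (4), gives $\partial_tu=D\partial_x^2u-\mu u$, and $u$ satisfies (2). Put

$$b(t)=-\int_0^tD\partial_xu(l,\tau)\,\mathrm d\tau,\qquad U=(u,b),$$

again omitting $b$ if $\kappa_d=0$. Then (3) reads $J(U)=-D\partial_xu(l,t)$, which is $b'(t)$. By (15) and (17),

$$\frac{\mathrm d}{\mathrm dt}\langle U,e_n\rangle=-E(U,e_n)=-\lambda_n\langle U,e_n\rangle.$$

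By (8) and $b(0+)=0$, the initial value of $\langle U,e_n\rangle$ is $\phi_m(y_0)\psi_p(z_0)X_n(x_0)$. Therefore, (17) and (19) give $u=\phi_m(y_0)\psi_p(z_0)Z_{m,p}$. The lateral modes are complete, so this determines $C$.

*2) Convergence.* Let $\hat X_n(x)=\max_{[0,x]}|X_n|$. From $X_n''=-\alpha^2X_n$ and the condition at $x=0$,

$$|X_n'(x)|\le(\kappa_r/D+l|\alpha|^2)\hat X_n(x),\qquad D|\alpha|^2\le\lambda_n+\mu.$$

Hence, any fixed derivative of a term of the triple series is bounded by

$$\text{const}\cdot(1+\lambda_n+\mu)^s\,\hat X_n(x)\hat X_n(x_0)\,e^{-\lambda_nt},\tag{21}$$

where the constant and $s$ do not depend on $n,m,p$. Fix $\varepsilon>0$ and let $t\ge\varepsilon$.

If $\lambda_n\ge\mu$, the first bound in (18) shows that (21) is at most $\text{const}\cdot(1+\lambda_n)^{-1}(1+\mu)^{-2}$. By the second bound in (18), this is summable over $n,m,p$.

If $\lambda_n<\mu$, then $\alpha=\mathrm j\theta$ with $\theta>0$. After a choice of sign, $X_n$ is a positive multiple of $\kappa_r\sinh\theta x+D\theta\cosh\theta x$, so it is positive and increasing. Then (20) forces $\kappa_d>0$, $B_n>0$, and $\lambda_n<\kappa_d$. Two such modes cannot be orthogonal, so there is at most one for each $(m,p)$. Furthermore,

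$$\hat X_n(x)\le2e^{-\theta(l-x)}X_n(l),\qquad X_n(l)^2\le K(1+\kappa_d),\qquad D\theta^2>\mu-\kappa_d.$$

For $x+x_0\le2l-\varepsilon$, (21) is therefore at most $\text{const}\cdot(1+\mu)^se^{-\varepsilon\theta}\le\text{const}\cdot(1+\mu)^{-2}$, which is summable over $m,p$.

For fixed $(m,p)$, this single mode does not affect convergence, so (11) needs no restriction on $x+x_0$.

*3) Existence.* Every term of the triple series satisfies (1), (2), and (4). By the convergence just shown, so does the sum, and its lateral coefficients are $\phi_m(y_0)\psi_p(z_0)Z_{m,p}$. It remains to verify (8) and (3).

By (18), the series

$$U(t)=\sum_ne^{-\lambda_nt}X_n(x_0)e_n=\big(Z_{m,p}(\cdot,t),\,b(t)\big)$$

converges in $V$ for $t>0$. For $G=(g,c)\in V$, let

$$G_t=(g_t,c_t)=\sum_ne^{-\lambda_nt}\langle G,e_n\rangle e_n.$$

Since (17) is an orthogonal expansion, $\|G_t\|\le\|G\|$ and $G_t\to G$ in $V$ as $t\downarrow0$. Comparing the two series and using (16), we obtain

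$$\langle U(t),G\rangle=g_t(x_0)\longrightarrow g(x_0)\qquad(t\downarrow0).\tag{22}$$

The choice $G=(g,0)$ proves (8).

If $\kappa_d=0$, every term satisfies (3) by (20). If $\kappa_d>0$, the choice $G=(0,1)$ in (22) gives $b(0+)=0$. Since $B_n^2\le\kappa_a/\kappa_d$, we may differentiate $b$ term by term, and (20) yields

$$b'(t)=-D\partial_xZ_{m,p}(l,t)=\kappa_aZ_{m,p}(l,t)-\kappa_db(t).\tag{23}$$

Integrating the first equality from $0$ to $t$ and inserting the result into the second gives (3). Proposition 1 is proved. ∎

### C. Complements

The following observations are not needed for the proof above.

*1) The initial value as a distribution.* Let $\chi$ be smooth with compact support in the open box, and let $\chi_{m,p}(x)$ be its lateral coefficients. By repeated integration by parts, $\|(\chi_{m,p},0)\|$ decays faster than any power of $\mu$. By (16) and (22), $|\int Z_{m,p}\chi_{m,p}|\le\sqrt K\,\|(\chi_{m,p},0)\|$ for all $t>0$. Dominated convergence gives $\int_\Omega C\chi\to\chi(x_0,y_0,z_0)$.

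*2) Condition (3) holds pointwise if $x_0<l$.* This is immediate for $\kappa_d=0$. Otherwise, take $G=(0,1)$ in (22), so that $(\kappa_d/\kappa_a)b(t)=g_t(x_0)$. The function $g_t(x)$ is continuous for $t\ge0$, vanishes at $t=0$, and satisfies $\partial_tg=D\partial_x^2g-\mu g$ and (2). It is bounded by $M=\sqrt K\|G\|$, which does not depend on $\mu$. With $q=\sqrt{\mu/D}$, the parabolic maximum principle [13, Ch. 3] gives

$$|g_t(x_0)|\le M\frac{\cosh qx_0}{\cosh ql}\le2Me^{-q(l-x_0)}.$$

Thus, the lateral series of the functions $b(t)$ converges uniformly for $t>0$, and its sum tends to zero as $t\downarrow0$. Summing (23) over the lateral modes now gives (3) at every point of the membrane.

*3) The restriction $x+x_0<2l$ is needed.* Let $\kappa_d>0$, let the lateral faces be reflective, and take $x=x_0=l$ and $y=y_0=z=z_0=0$. All terms of the series are then non-negative. The Rayleigh quotient of $(0,1)$ equals $\kappa_d$, so the imaginary mode exists whenever $\mu>\kappa_d$.

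As $\mu\to\infty$, this mode satisfies $D\theta^2\sim\mu$, $\kappa_dB_n\sim D\theta X_n(l)$, and $\int X_n^2\le2X_n(l)^2/\theta$. Its normalization therefore gives $X_n(l)^2\sim\kappa_a\kappa_d/(D\mu)$. Since $\lambda_n<\kappa_d$ and $\sum_{m,p}(1+\mu_{m,p})^{-1}=\infty$, the series diverges at this point for every $t>0$.
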